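# Compute-and-Forward on a Multiaccess Relay Channel: The Optimized Symmetric Rate and the Multiplication Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Soussi, Zaidi and Vandendorpe express the symmetric rate of compute-and-forward on the two-user half-duplex multiaccess relay channel as a maximum over transmit powers and integer coefficients, which they evaluate numerically. We determine this maximum at high SNR. For independent zero-mean real Gaussian gains known at all nodes, its mean is

$$\frac3{16}\log \mathrm{snr}-\frac\delta4\log\log \mathrm{snr}-\frac38\log\log\log \mathrm{snr}+O(1),$$

where $\delta=0.08607\ldots$ is the exponent in Erdős's multiplication table problem. The mean absolute deviation from this value stays bounded. For almost every fixed channel the rate is $\frac3{16}\log\mathrm{snr}+O(\log\log\mathrm{snr})$, but along a sequence of SNRs it falls unboundedly far below the displayed value. The main step is a covering theorem, sharp up to constants in its scale, for quotients of entries of the multiplication table. We also obtain the order in measure of the minimal gap in the spectrum of a rectangular billiard, and disprove a conjecture of Aistleitner, El-Baz and Munsch on the almost sure upper envelope of that gap.

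## I. Introduction

In compute-and-forward, introduced by Nazer and Gastpar [1], a receiver decodes an integer combination of lattice codewords. Any mismatch between the integer coefficients and the channel gains acts as noise. Niesen and Whiting [2] showed that with two users this costs at least half of the pre-log for almost all gains. They also showed that a different code, based on multilayer alignment, avoids the loss.

A simpler remedy is to let the transmitters rescale their codewords; see [3], [4] for variants. El Soussi, Zaidi and Vandendorpe [5] study this on a multiaccess relay channel. In their first scheme, the relay decodes one equation and the destination decodes another. The powers and the four integer coefficients are optimized jointly by an iterative algorithm. Their simulations show that the gain from power allocation grows with the SNR, but that the scheme still loses degrees of freedom. They suggest that binning at the relay may repair this.

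We ask what the optimum is, to within a constant. The powers can align the users perfectly at either receiver, but they cannot change the cross-ratio of the four gains. That number must be approximated by a fraction $x_1x_2/(x_3x_4)$ with small factors. Many choices of coefficients give the same fraction, and the sparsity of the multiplication table, determined by Ford [6], [7], therefore enters the rate.

The closest earlier work concerns rectangular billiards. Blomer, Bourgain, Radziwiłł and Rudnick [8, Prop. 8.1] showed that fractions with factors at most $Q$ approximate almost every number to within $Q^{-4+\varepsilon}$. Together with Lemma 1 below, this already yields the pre-log $3/16$. Aistleitner, El-Baz and Munsch [9, Thm. 6] showed by a first-moment argument that a logarithmic loss is unavoidable, and left matching upper bounds open.

### A. Contributions

We show that the typical approximation error has the exact order
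$$Q^{-4}(\ln Q)^{2\delta}(\ln\ln Q)^3$$
(Lemma 2 and Proposition 1). From this we obtain the optimized rate of [5] to within a constant under Gaussian fading (Proposition 2). We also bound its fluctuations on almost every fixed channel (Proposition 3). Both results remain true if the relay-to-destination link is unlimited, so binning does not restore the lost degrees of freedom. They concern the scheme of [5], not the capacity of the channel.

The proof uses Ford's measure $L(a)$ of the spread of divisors [7] and a Plancherel argument as in [8]. It also uses the multiscale amplification method of Matomäki and Radziwiłł [10], which they extended to sparse multiplicative sets in [11]. Membership in the multiplication table is not a multiplicative condition. Our task is to find a family of fractions that has the factorization this method needs, while losing only a constant factor in cardinality.

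### B. Outline and Notation

Section II collects the tools and the model. Section III derives the rate from a covering result, which is proved in Section IV. Section V treats the billiard, and Section VI concludes.

We write $\log$ for the binary logarithm and $\ln$ for the natural one, and set
$$\delta=1-\frac{1+\ln\ln2}{\ln 2},\qquad \ell(x)=(\ln x)^{\delta}(\ln\ln x)^{3/2}.$$
The notation $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f\ll g\ll f$. Constants may depend on the power ratios, the fading variances and the parameter $\varepsilon$. The letter $p$ denotes a prime, except in reduced fractions $p/q$. The divisor function is $\tau$, Euler's function is $\varphi$, and $\psi(n)=(|n|/\varphi(|n|))^3$. Lebesgue measure is denoted by $\operatorname{meas}$.

## II. Preliminaries and System Model

### A. Preliminaries from Number Theory

For squarefree $a$, put
$$\mathcal L(a)=\bigcup_{d\mid a}[\ln d-\ln2,\ \ln d),\qquad L(a)=\operatorname{meas}\mathcal L(a).$$
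For coprime $a,b$, the definition gives
$$L(a)\le\ln 2a,\qquad L(a)\le L(ab)\le\tau(b)L(a).\tag{1}$$
Let $\mathcal P(z)$ be the set of squarefree positive integers with no prime factor above $z$. Besides standard estimates for primes, we use the following results.

**(F1) Divisors in an interval** [7]. For $3\le y\le\sqrt x$, the number of $n\le x$ with a divisor in $(y,2y]$ is $\asymp x/\ell(y)$. For large $z$,
$$\Sigma(z):=\sum_{a\in\mathcal P(z)}\frac{L(a)}a\asymp\frac{\ln^2z}{\ell(z)}.$$
The upper bound for $\Sigma$ is proved at the end of [7, §3]. The lower bound follows from the first statement and [7, Lemma 3.4].

**(F2) Modular hyperbolas.** Let $\gcd(c,r)=1$. Let $x,y$ run through arithmetic progressions with $N_1,N_2$ terms and with differences coprime to $r$. The number of solutions of $xy\equiv c\pmod r$ is
$$\frac{\varphi(r)}{r^2}N_1N_2+O\Big(r^{1/2+o(1)}\Big(1+\frac{N_1+N_2}r\Big)\Big).$$
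This follows by completing the sums and applying Weil's bound for Kloosterman sums [12, Ch. 11–12].

**(F3) Upper bound sieve** [13, Thm. 4.1]. Let $\mathcal Q$ be a set of primes at most $z$, and let $g$ be multiplicative with $0\le g(p)\le\min(3/p,7/9)$. Suppose that a finite sequence has $Xg(d)+r_d$ terms divisible by $d$, for each squarefree $d$ composed of primes of $\mathcal Q$. The number of terms with no prime factor in $\mathcal Q$ is
$$\ll X\prod_{p\in\mathcal Q}(1-g(p))+\sum_{d\le z^2}\tau(d)^2|r_d|.$$

**(F4) Sums over primes.** Let $\exp((\ln Q)^{3/4})\le Y\le Q^2$, $Y<Y'\le2Y$ and $|\omega|\le Q^5$. The Vinogradov–Korobov zero-free region [12, Ch. 8] gives
$$\sum_{Y<p\le Y'}p^{i\omega}\ll\frac{Y}{(1+|\omega|)\ln Y}+\frac Y{(\ln Q)^{100}}.$$

**(F5) Large values** [12, Thms. 9.4, 9.6]. If the points of $\mathcal V\subset[-T_1,T_1]$ are at least $1$ apart and $T_1\ge1$, then
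$$\sum_{\omega\in\mathcal V}\Big|\sum_{n\le M}c_nn^{i\omega}\Big|^2\ll\Big(M+\min\{T_1,|\mathcal V|\sqrt{T_1}\}\Big)\ln(2MT_1)\sum_n|c_n|^2 .$$

**(F6) Duffin–Schaeffer theorem** [14]. If $\xi(q)\ge0$ and $\sum\xi(q)\varphi(q)/q=\infty$, then almost every $\rho$ has infinitely many reduced fractions $p/q$ with $|q\rho-p|\le\xi(q)$.

### B. System Model

We use the model of [5]. Two users reach the relay through real gains $\mathbf h_r=(h_{ar},h_{br})$ and the destination through $\mathbf h_d=(h_{ad},h_{bd})$. In a second period of equal length, the relay reaches the destination through $h_{rd}$. All nodes know all gains.

Node $j\in\{a,b,r\}$ scales its codeword by $\beta_j$, where $\beta_j^2\le P_j/P$. The positive ratios $P_j/P$ are fixed, and $s=\mathrm{snr}=P/N$ tends to infinity. For effective gains $\mathbf g$ and coefficients $\mathbf k\in\mathbb Z^2$, the normalized effective noise is
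$$\Delta(\mathbf g,\mathbf k)=\|\mathbf k\|^2-\frac{s(\mathbf g^T\mathbf k)^2}{1+s\|\mathbf g\|^2}=\frac{\|\mathbf k\|^2+s(g_ak_b-g_bk_a)^2}{1+s\|\mathbf g\|^2}.\tag2$$
With $\boldsymbol\beta=(\beta_a,\beta_b)$ and $\circ$ the entrywise product, put
$$\Delta_{\min}=\min_{\boldsymbol\beta,\ \det(\mathbf k,\mathbf t)\neq0}\ \max\{\Delta(\boldsymbol\beta\circ\mathbf h_r,\mathbf k),\ \Delta(\boldsymbol\beta\circ\mathbf h_d,\mathbf t)\}.$$
This quantity is at most $1$ and is nonincreasing in $s$. The optimized symmetric rate of [5, Prop. 1] is
$$R(s)=\frac14\min\Big\{\log\frac1{\Delta_{\min}},\ \log\Big(1+s\,h_{rd}^2\frac{P_r}P\Big)\Big\}.\tag3$$

### C. Pre-logs of the Reference Schemes

For almost all gains, the formulas in [5, §II-C] give pre-log $1/4$ for amplify-and-forward and compress-and-forward, and $1/8$ for decode-and-forward. If $\boldsymbol\beta$ is held fixed in (3), the pre-log is at most $1/8$ by [2, eq. (9)].

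## III. The Symmetric Rate at High SNR

### A. Reduction to the Cross-Ratio

For $\Gamma\ge2$, call a channel *$\Gamma$-regular* if its five gains have moduli in $[1/\Gamma,\Gamma]$. Its cross-ratio is
$$\rho=\frac{h_{br}h_{ad}}{h_{ar}h_{bd}}.$$
Let $\mathcal M_Q=\{xy:x,y\in\mathbb Z,\ |x|,|y|\le Q\}$ be the signed multiplication table, and put
$$G_Q(\rho)=\min\{|m-\rho n|:m,n\in\mathcal M_Q,\ (m,n)\ne(0,0)\}.$$
Let $Q_T(\theta)$ be the least $Q$ for which there are positive integers $x_1,\dots,x_4\le Q$ with
$$\Big|\theta-\ln\frac{x_1x_2}{x_3x_4}\Big|\le\frac1T .$$

**Lemma 1.** *There is a constant $C$ such that the following hold for every $\Gamma$-regular channel, with $T=\sqrt s\ge1$ and $\theta=\ln|\rho|$.*

*(a) If $|\theta|>1/T$, then $\Delta_{\min}\le C\Gamma^2Q_T(\theta)^2/s$.*

*(b) If $\Delta_{\min}\le\Delta\le1/2$ and $Q=C\Gamma\sqrt{\Delta s}$, then $G_Q(\rho)\le C\Gamma^5\Delta\sqrt s$.*

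**Proof:** (a) Take $x_1,\dots,x_4\le Q_T(\theta)$ with $x_1x_2/(x_3x_4)=|\rho|e^\xi$ and $|\xi|\le1/T$. Put $\mathbf k=(x_3,\ x_1\operatorname{sgn}\rho)$ and $\mathbf t=(x_2,x_4)$. Their determinant is $x_3x_4(1-\rho e^\xi)\neq0$.

Choose $\boldsymbol\beta$ proportional to $(k_a/h_{ar},k_b/h_{br})$ and as large as the constraints allow. At the relay, the mismatch term in (2) vanishes. At the destination, $g_at_b-g_bt_a=g_at_b(1-e^\xi)$. Both effective gain vectors have norm $\gg1/\Gamma$, so (2) gives the claim.

(b) Take optimal $\boldsymbol\beta,\mathbf k,\mathbf t$. At the relay, $1\le\|\mathbf k\|^2\le\Delta(1+s\|\mathbf g\|^2)$, so $s\|\mathbf g\|^2\ge1$. Hence
$$\|\mathbf k\|\ll\Gamma\sqrt{\Delta s},\qquad|g_ak_b-g_bk_a|\le\sqrt{2\Delta}\,\Gamma\|\boldsymbol\beta\|.$$
The same holds at the destination. Thus the matrix
$$\mathbf A=\begin{pmatrix}h_{ar}k_b&-h_{br}k_a\\h_{ad}t_b&-h_{bd}t_a\end{pmatrix}$$
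satisfies $\|\mathbf A\boldsymbol\beta\|\le2\Gamma\sqrt\Delta\|\boldsymbol\beta\|$ with $\boldsymbol\beta\ne0$, and it has norm $\ll\Gamma^2\sqrt{\Delta s}$. So $|\det\mathbf A|\ll\Gamma^3\Delta\sqrt s$.

Finally, $|\det\mathbf A|=|h_{ar}h_{bd}|\,|m-\rho n|$ with $m=k_bt_a$ and $n=k_at_b$. These are not both zero, since $n-m=\det(\mathbf k,\mathbf t)$. ∎

The next lemma is the first-moment bound behind [9, Thm. 6], in the uniform form that we need.

**Lemma 2.** *For large $Q$, $\Gamma\ge2$ and $0<\xi<1/\Gamma$,*
$$\operatorname{meas}\{\rho\in[1/\Gamma,\Gamma]:G_Q(\rho)\le\xi\}\ll\Gamma\xi\,Q^2/\ell(Q)^2 .$$

**Proof:** Let $M(Y)=|\mathcal M_Q\cap[1,Y]|$. We claim that
$$M(Y)\ll Y\ln(2+Q^2/Y)/\ell(Q).$$
For $Y\le Q^{3/2}$ this is trivial. For $Q^{3/2}<Y\le Q^2$, an entry in $(Y/2,Y]$ has a divisor in $(Y/2Q,\sqrt Y]$. Cover this range by $O(\ln(2+Q^2/Y))$ dyadic intervals and apply (F1). Summing over $Y,Y/2,\dots$ gives the claim. The case $Y>Q^2$ follows from $Y=Q^2$.

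If $|m-\rho n|\le\xi$, we may take $m,n>0$, and then $m\le2\Gamma n$. Each pair accounts for measure at most $2\xi/n$. The pairs with $n\in(2^{-j-1}Q^2,2^{-j}Q^2]$ therefore contribute $\ll\Gamma\xi Q^2(j+1)^22^{-j}/\ell(Q)^2$. Sum over $j\ge0$. ∎

The following result shows that the scale in Lemma 2 is the true one. It is proved in Section IV.

**Proposition 1.** *Fix $0<\varepsilon<1/2$. There is a constant $C$ such that, for large $T$, $\Gamma\ge2$ and $1\le U\le(\ln T)^2$,*
$$\operatorname{meas}\big\{|\theta|\le\ln\Gamma:\ Q_T(\theta)>C\,\Gamma\,U\,T^{1/4}\ell(T)^{1/2}\big\}\ll U^{-2+\varepsilon}\ln\Gamma .$$

### B. Fading Gains

Put $\Delta^*=s^{-3/4}\ell(s)$ and
$$R^*(s)=\frac14\log\frac1{\Delta^*}=\frac3{16}\log s-\frac\delta4\log\ln s-\frac38\log\ln\ln s .$$

**Proposition 2.** *Let the five gains be independent zero-mean Gaussian variables with positive variances. For large $s$ and all $x\ge0$,*
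$$\Pr\{|R(s)-R^*(s)|>x\}\ll2^{-x/3}+(\ln s)^{-2}.$$
*Moreover, $\mathbb E\,|R(s)-R^*(s)|=O(1)$.*

This is the fading model simulated in [5, §V].

**Proof:** Let $T=\sqrt s$ and $2\le\Gamma\le(\ln T)^2$. The channel is $\Gamma$-regular except with probability $O(1/\Gamma)$, and then $|\theta|\le\ln\Gamma^4$. The variable $\theta=\ln|\rho|$ has a bounded density, being a sum of independent variables with bounded densities.

*Step 1)* Apply Proposition 1 with $\varepsilon=1/4$, with $U=\Gamma$, and with $\Gamma^4$ in place of $\Gamma$. Except with probability $O(1/\Gamma)$, we have $|\theta|>1/T$ and $Q_T(\theta)\ll\Gamma^5T^{1/4}\ell(T)^{1/2}$. Lemma 1(a) then gives $\Delta_{\min}\ll\Gamma^{12}\Delta^*$. On a regular channel the link term in (3) is at least $(\frac14-o(1))\log s$, which exceeds $R^*$.

*Step 2)* Apply Lemma 1(b) with $\Delta=\Gamma^{-12}\Delta^*$, so that $Q=s^{1/8+o(1)}$. The density of $|\rho|$ is $O(\Gamma^4)$ on $[\Gamma^{-4},\Gamma^4]$. By Lemma 2, the probability that the channel is regular and $\Delta_{\min}\le\Delta$ is
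$$\ll\Gamma^{15}\Delta^2s^{3/2}/\ell(s)^2=\Gamma^{-9}.$$

*Summarizing:* We have $|R-R^*|\le3\log\Gamma+O(1)$ except with probability $O(1/\Gamma)$. This gives the tail bound.

By that bound, deviations up to $6\log\ln s$ contribute $O(1)$ to $\mathbb E|R-R^*|$. Larger deviations have probability $O((\ln s)^{-2})$, and (3) gives $\mathbb E(R-R^*)^2\ll\ln^2s$. By Cauchy–Schwarz, they also contribute $O(1)$. ∎

### C. Fixed Gains

**Proposition 3.** *For almost every fixed vector of gains, the function*
$$Z(s)=\frac{R(s)-\frac3{16}\log s}{\log\ln s}$$
*satisfies*
$$-\frac{1+\delta}4\le\liminf_{s\to\infty}Z(s)\le-\frac18,\qquad\limsup_{s\to\infty}Z(s)\le\frac18-\frac\delta4 .$$

Since $1/8>\delta/4$, the difference $R(s)-R^*(s)$ is unbounded below on almost every channel.

**Proof:** Fix an integer $\Gamma\ge2$ and consider $\Gamma$-regular channels. Constants may now depend on $\Gamma$. A null set of cross-ratios corresponds to a null set of channels.

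*Step 1)* Take $T=2^j$ and $U=(\ln T)^{1/2+\varepsilon}$ in Proposition 1. The exceptional measures are summable in $j$. Since $Q_T$ is nondecreasing in $T$, the Borel–Cantelli lemma gives, for almost every $\theta$ and all large $T$,
$$Q_T(\theta)\ll T^{1/4}\ell(T)^{1/2}(\ln T)^{1/2+\varepsilon}.\tag4$$
Apply Lemma 1(a) and let $\varepsilon\to0$ to get the lower bound on the liminf.

*Step 2)* Take $s=2^j$ and $\Delta=\Delta^*(\ln s)^{-1/2-\varepsilon}$. By Lemmas 1(b) and 2, the inequality $\Delta_{\min}\le\Delta$ confines $\rho$ to a set of measure $O(j^{-1-2\varepsilon})$. The Borel–Cantelli lemma and monotonicity in $s$ give the bound on the limsup.

*Step 3)* Put $\xi(q)=1/(q\ln q)$ if $q$ has a prime factor above $q^{2/3}$, and $\xi(q)=0$ otherwise. The integers $q=pj$ with $j<\sqrt p$ give
$$\sum_q\xi(q)\frac{\varphi(q)}q\gg\sum_p\frac1{p\ln p}\sum_{j<\sqrt p}\frac{\varphi(j)}{j^2}=\infty .$$
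By (F6), almost every $\rho$ has infinitely many reduced fractions $p/q$ with $|q\rho-p|\le1/(q\ln q)$ and with $q$ of this kind.

Take such a fraction with $q$ large, and let $Q^2=\frac12q\ln q$. Since $Q<q^{2/3}$, no nonzero multiple of $q$ lies in $\mathcal M_Q$. Every nonzero pair $(m,n)\in\mathcal M_Q^2$ therefore has $mq\ne np$. Hence
$$G_Q(\rho)\ge\frac1q-\frac{Q^2}{q^2\ln q}=\frac1{2q}\asymp\frac{\ln Q}{Q^2}.\tag5$$
With $C$ as in Lemma 1, define $s$ and $\Delta$ by $C\Gamma\sqrt{\Delta s}=Q$ and $C\Gamma^5\Delta\sqrt s=1/(4q)$. Then $\sqrt s\asymp q^2\ln q$ and $\Delta\asymp s^{-3/4}(\ln s)^{1/2}$. By (5) and Lemma 1(b), $\Delta_{\min}>\Delta$. So $Z(s)\le-\frac18+o(1)$ along these values of $s$. ∎

**Remark 1.** Propositions 2 and 3 remain true if the link term is deleted from (3). The only change is that the second-moment bound now follows from $1/\Delta_{\min}\le1+O(s\|\mathbf h_r\|^2)$. The binning proposed in [5, Remark 2] acts only on the link term. It therefore changes none of the three terms of $R^*$.

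## IV. Selection of the Integer Coefficients

This section proves Proposition 1. Throughout, put
$$\ell=\ell(T),\qquad Q=T^{1/4}\ell^{1/2},\qquad\eta=\varepsilon/100,$$
so that $T=Q^4/\ell^2$. We may assume that $U\ge U_0$ for a large constant $U_0(\varepsilon)$, since the claim is otherwise trivial. The implied constants below do not depend on $U_0$.

We first construct $\gg T$ suitable fractions. We then show that they do not cluster at scale $1/T$, and finally that multiplying them by small primes fills most of the gaps.

### A. Integers with Well-Spread Divisors

**Lemma 3.** *For every $\gamma>0$ there is $\sigma>0$ such that, for large $z$, the terms with $L(a)<\sigma\ln z$ contribute at most $\gamma\Sigma(z)$ to $\Sigma(z)$.*

**Proof:** Let $A\ge2$, and let $b$ run over the squarefree integers whose prime factors lie in $(z,z^A]$. Mertens' estimate gives $\sum\tau(b)/b\asymp A^2$ and $\sum\tau(b)^2/b\asymp A^4$.

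Fix $a\in\mathcal P(z)$ and write $\mathcal L=\mathcal L(a)$. By inclusion–exclusion,
$$L(ab)\ge\tau(b)L(a)-\sum_{d,d'\mid b,\ d\ne d'}\operatorname{meas}\big((\mathcal L+\ln d)\cap(\mathcal L+\ln d')\big).$$
The components of $\mathcal L$ have length at least $\ln2$. So for any $y$, the sum of $1/p$ over $p>z$ with $\ln p\in y-\mathcal L$ is $\ll L(a)/\ln z$. Integrating over $y\in\mathcal L+x$ gives, uniformly in $x$,
$$\sum_{p>z}\frac1p\operatorname{meas}\big((\mathcal L+\ln p)\cap(\mathcal L+x)\big)\ll\frac{L(a)^2}{\ln z}.$$
If $d\neq d'$, some prime divides exactly one of them. Summing over that prime first, we obtain
$$\sum_b\frac{L(ab)}b\ge c_1A^2L(a)-c_2A^4\frac{L(a)^2}{\ln z}$$
with absolute constants $c_1,c_2>0$.

Take $\sigma=c_1/(2c_2A^2)$. The right side is at least $c_1A^2L(a)/2$ when $L(a)<\sigma\ln z$. By (F1), these $a$ contribute
$$\ll A^{-2}\Sigma(z^A)\ll A^{-\delta}\Sigma(z)$$
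to $\Sigma(z)$. Choose $A$ large. ∎

### B. A Family of Fractions

*Step 1) Bins and levels.* A *bin* $B$ is the set of primes in an interval $(e^{\sqrt n},e^{\sqrt{n+1}}]$ with $n\ge n_0$, where $n_0$ is a large absolute constant. Let $Y_B=e^{\sqrt n}$. By the prime number theorem with its classical error term,
$$|B|\asymp\frac{Y_B}{\ln^2Y_B},\qquad\sum_{p\in B}\frac1p\asymp\frac1n.$$
Also, $0<\ln(p/Y_B)\le1/(2\ln Y_B)$ for $p\in B$.

Let $z$ be the largest bin endpoint not exceeding $Q^{\eta/100}$. Then $\ln z\asymp\ln Q$ and $\ell(z)\asymp\ell$. Decreasing $U$ by a factor of at most $2$, we may assume that $U=Y_{B_0}$ for some bin $B_0$.

Put $y_j=(\ln U)^{4^j}$, and let $J\ge1$ be least with $y_J\ge(\ln\ln Q)^2$. Then $y_J\le(\ln\ln Q)^8$. We use the following groups of bins.

- *Level* $0$ consists of $B_0$.
- For $1\le j\le J$, *level* $j$ consists of the bins with $y_j\le\ln Y_B\le y_j^2$.
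- A bin is *high* if $(\ln Q)^{3/4}\le\ln Y_B<\ln z$.

*Step 2) Small prime factors.* Let $\mathcal P'$ consist of the $a\in\mathcal P(z)$ whose prime factors all lie in bins. By (1),
$$\Sigma':=\sum_{a\in\mathcal P'}L(a)/a\gg\Sigma(z),$$
with a constant depending on $n_0$. Draw $a,a'$ independently from $\mathcal P'$ with probabilities $L(a)/(a\Sigma')$. The two bounds on $L(ab)$ in (1) give
$$\Pr\{d\mid a\}\le\frac{\tau(d)}d,\qquad\Pr\{a\text{ has no prime factor in }\mathcal Q\}\le\prod_{p\in\mathcal Q}\Big(1+\frac1p\Big)^{-1},\tag6$$
where $\mathcal Q$ is any union of bins below $z$. Consider the following conditions.

1. No bin contains two prime factors of $aa'$, counted with multiplicity.
2. The sum of $1/\ln Y_B$ over the bins containing a prime factor of $aa'$ is at most $1$.
3. $aa'\le z^{100}$.
4. $L(a),L(a')\ge\sigma\ln z$.
5. The integer $a$ has a prime factor at each level $1,\dots,J$ and one in a high bin.

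By (6) and Markov's inequality, conditions 1 and 2 fail with probability $O(\sum_{n\ge n_0}n^{-3/2})$. Fix $n_0$ so that this is below $1/10$. Condition 3 fails with probability at most $1/20$, since $\mathbb E\ln aa'\le4\sum_{p\le z}(\ln p)/p\le5\ln z$. By Lemma 3, we can fix $\sigma$ so that condition 4 fails with probability below $1/10$. By (6), condition 5 fails with probability $O(\sum_{j\ge1}1/y_j)+o(1)$, which is below $1/10$ for large $U_0$.

All five conditions thus hold with probability at least $1/2$. Since $L(a),L(a')\ll\ln z$ under condition 3,
$$\sum_{(a,a')\text{ satisfying 1–5}}\frac1{aa'}\gg\frac{\Sigma(z)^2}{\ln^2z}\gg\frac{\ln^2z}{\ell^2}.\tag7$$

The *type* of such a pair is $(S,S')$, where $S$ and $S'$ are the disjoint sets of bins containing the prime factors of $a$ and $a'$. Let $\mathcal A(S)$ be the set of **all** products of one prime from each bin of $S$. For $E\subseteq S$, put $Y_E=\prod_{B\in E}Y_B$.

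By condition 2, if $a\in\mathcal A(S)$ and $d$ is its divisor corresponding to $E$, then $Y_E\le d\le e^{1/2}Y_E$. As $e^{1/2}<2$, the function $L$ varies by at most a factor of $3$ on $\mathcal A(S)$. Hence every $a\in\mathcal A(S)$ satisfies
$$a\le2Q^\eta,\qquad L(a)\ge\tfrac\sigma3\ln z.\tag8$$
The same holds for $S'$, and $Y_SY_{S'}\le Q^\eta$.

*Step 3) Large prime factors.* For $\nu=1,\dots,4$, let $\Pi_\nu(j)$ be the set of primes in $(2^{j+(\nu-1)/4},2^{j+\nu/4}]$. These sets are pairwise disjoint. Put
$$\mathcal J(S)=\{\lfloor\log(Q/Y_E)\rfloor:E\subseteq S\}.$$
For $a\in\mathcal A(S)$, the set $\mathcal L(a)$ is covered by $|\mathcal J(S)|$ intervals of bounded length. So $|\mathcal J(S)|\gg\ln z$ by (8).

A *cell* consists of a type $(S,S')$ and integers $j_1\in\mathcal J(S)$, $j_3\in\mathcal J(S')$. Set
$$j_2=\lfloor\log(Q^2/Y_S)\rfloor-j_1,\qquad j_4=\lfloor\log(Q^2/Y_{S'})\rfloor-j_3.$$
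The fractions of the cell are
$$f=\frac{a\,p_1p_2}{a'\,p_3p_4},\qquad a\in\mathcal A(S),\quad a'\in\mathcal A(S'),\quad p_\nu\in\Pi_\nu(j_\nu).$$
Let $\mathcal F$ be their union over all cells. Each $p_\nu$ is $\gg Q^{1-\eta}$, and so exceeds $z$. The fractions are therefore reduced, and each determines its cell and its factors. Numerators and denominators lie in $[Q^2/2,8Q^2]$.

If $E$ defines $j_1$ and $d\mid a$ corresponds to $E$, then $dp_1\le4Q$ and $(a/d)p_2\le8Q$. The denominator splits in the same way. Thus **both lie in $\mathcal M_{8Q}$**. Finally, (7) gives
$$|\mathcal F|\gg\sum_{(S,S')}|\mathcal A(S)||\mathcal A(S')|\,\frac{Q^4\ln^2z}{Y_SY_{S'}\ln^4Q}\gg\frac{Q^4}{\ell^2}=T.\tag9$$

### C. Close Pairs

Let $\mathcal N(X)$ be the set of integers $ab\in[X/4,8X]$ such that $a\in\mathcal P(z)$, $a\le2Q^\eta$, $L(a)\ge\frac\sigma6\ln z$, and $b$ has no prime factor at most $z$. Numerators and denominators in $\mathcal F$ belong to $\mathcal N(Q^2)$. By (1) and (8), deleting from a numerator a prime $p\le z$ of a bin $B$ leaves an element of $\mathcal N(Q^2/Y_B)$.

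**Lemma 4.** *Let $Q^2/\sqrt z\le X\le Q^2$, and let $u,u'\le\sqrt z$ be positive integers. The number of $m,m'\in\mathcal N(X)$ and $n,n'\in\mathcal N(Q^2)$ with*
$$0<\Big|\ln\frac{um}n-\ln\frac{u'm'}{n'}\Big|\le\frac1T$$
*is $\ll T\,(X/Q^2)^2\,\psi(u)\psi(u')$.*

**Proof:** The condition implies
$$0<|umn'-u'm'n|\le V:=128u'XQ^2/T,$$
and $V\le128\sqrt z\,\ell^2<z$. Factor $m,n',m',n$ as $a_1b_1,\dots,a_4b_4$, respectively, as in the definition of $\mathcal N$. Fix the $a_\nu$, and put
$$g=\gcd(ua_1a_2,u'a_3a_4),\qquad A=ua_1a_2/g,\qquad A'=u'a_3a_4/g.$$
Then
$$Ab_1b_2-A'b_3b_4=e,\qquad0<|e|\le V/g.$$
All prime factors of $AA'e$ are at most $z$. So if a solution exists, $A,A',e$ are pairwise coprime.

Fix also $e$ and $b_4$, and put $r=A'b_4$. This is coprime to $Ae$, and $Q^{2-\eta}\ll r\ll Q^{2+3\eta}$. The point $(x,y)=(b_1,b_2)$ determines $b_3$ and satisfies
$$1\le x\le X_1:=8X/a_1,\qquad1\le y\le X_2:=8Q^2/a_2,\qquad Axy\equiv e\pmod r.$$
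Moreover, $xy(Axy-e)$ is divisible by no prime $p\le z$ with $p\nmid2AA'e$.

Such a prime does not divide $r$, and the polynomial $xy(Axy-e)$ has $3p-2$ zeros modulo $p$. Let $d$ be a squarefree product of such primes. By (F2), each residue class of $(x,y)$ modulo $d$ contains
$$\frac{\varphi(r)X_1X_2}{r^2d^2}+O(Q^{1.1})$$
solutions of the congruence. Apply (F3) with density $(3p-2)/p^2$. The total remainder is $O(Q^{1.2})$, whereas $X_1X_2/r\ge Q^{1.9}$. Since $1-(3p-2)/p^2\le(1-1/p)^3$, the number of pairs $(b_1,b_2)$ is
$$\ll\frac{X_1X_2}{A'b_4}\cdot\frac{\psi(AA'e)}{\ln^3z}.$$

By (F3) again, $\sum1/b_4\ll1/\ln z$. Also $\sum_e\psi(e)\ll V/g$, since $\psi$ has bounded mean. The factor $g$ cancels, and the count for fixed $a_\nu$ is
$$\ll\frac{(XQ^2)^2}T\,\psi(u)\psi(u')\prod_{\nu=1}^4\frac{\psi(a_\nu)}{a_\nu\ln z}.$$
To sum over each $a_\nu$, use $L(a_\nu)\gg\ln z$, expand $\psi(a)=\sum_{d\mid a}\prod_{p\mid d}(\psi(p)-1)$, and apply (1):
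$$\sum_{a_\nu}\frac{\psi(a_\nu)}{a_\nu\ln z}\ll\frac1{\ln^2z}\sum_{a\in\mathcal P(z)}\frac{\psi(a)L(a)}a\le\frac{\Sigma(z)}{\ln^2z}\prod_p\Big(1+\frac{2(\psi(p)-1)}p\Big)\ll\frac1\ell .$$
The lemma follows because $Q^8/\ell^4=T^2$. ∎

### D. High Frequencies

Define
$$F(\omega)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}f^{i\omega},\qquad D_B(\omega)=\frac1{|B|}\sum_{p\in B}p^{i\omega},\qquad W(\omega)=\Big(\frac{\sin(\omega/2T)}{\omega/2T}\Big)^2 .$$
For finitely supported weights $w$ on the positive reals,
$$\int\Big|\sum_xw(x)x^{i\omega}\Big|^2W(\omega)\,d\omega=2\pi T\sum_{x,x'}w(x)\overline{w(x')}\,\max\Big\{0,1-T\Big|\ln\frac x{x'}\Big|\Big\}.\tag{10}$$
Together with (9) and Lemma 4 for $u=u'=1$, this gives, uniformly in $\omega_0$,
$$\int|F(\omega+\omega_0)|^2W(\omega)\,d\omega\ll\frac T{|\mathcal F|}+\frac{T^2}{|\mathcal F|^2}\ll1.\tag{11}$$

**Lemma 5.** *With $T_0=(\ln Q)^{10}$,*
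$$\int_{|\omega|>T_0}|D_{B_0}|^8|F|^2\,W\,d\omega\ll U^{-2+\varepsilon}.$$

**Proof:** We split the frequencies as in [10]. Put $\alpha_0=\frac14-\frac\varepsilon8$ and $\alpha_j=\alpha_{j-1}+y_{j-1}^{-1/2}$. For large $U_0$, we have $\alpha_J\le\frac14-\frac\varepsilon{10}$.

Call level $j$ *small at* $\omega$ if $|D_B(\omega)|\le Y_B^{-\alpha_j}$ for all its bins. Let $\Omega_j$ be the set where $j$ is the first small level. Let $\Omega_*$ be the set where no level is small.

*Step 1) The set $\Omega_0$.* By (11), its contribution is $\ll U^{-8\alpha_0}=U^{-2+\varepsilon}$. On the other sets we use $|D_{B_0}|\le1$.

*Step 2) The sets $\Omega_j$, $1\le j\le J$.* By condition 5, every $S$ contains a bin of level $j$. Group the cells by the first such bin $B$. Within a cell, the prime from $B$ varies freely. So we have the exact identity
$$F=\sum_{B\text{ of level }j}D_BF_B,\qquad F_B(\omega)=\frac{|B|}{|\mathcal F|}\sum_{f\in\mathcal F_B}f^{i\omega},$$
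where $\mathcal F_B$ consists of the fractions of that group with the prime from $B$ deleted. The coefficients of $F_B$ are $\ll Y_B/T$, and their sum is at most $1$.

Let $B'$ be a bin of level $j-1$. Write $Y=Y_B$, $Y'=Y_{B'}$ and $\kappa=\lceil\ln Y/\ln Y'\rceil$. Then $D_{B'}^\kappa=\sum c_uu^{i\omega}$, where
$$\sum c_u=1,\qquad0\le c_u\le\kappa!/|B'|^\kappa,\qquad u\le Y^4\le\sqrt z .$$
Apply (10) to $D_{B'}^\kappa F_B=\sum w(x)x^{i\omega}$. By Lemma 4 with $X=Q^2/Y$, the terms with $x\neq x'$ contribute
$$\ll T\,(Y/T)^2\,TY^{-2}\max_u\psi(u)^2\ll\ln Y.$$

For the terms with $x=x'$, note that the part of $f\in\mathcal F_B$ composed of primes of $B'$ is $1$, $p$ or $1/p$. Thus each $x$ has at most $2|B'|+1$ representations as $uf$. Since $\sum w(x)\le1$, these terms contribute
$$\ll T\max_xw(x)\ll Y'Y\frac{\kappa!}{|B'|^\kappa}\le Y'(\kappa\ln^3Y')^\kappa.$$
Here we used $|B'|\ge Y'/\ln^3Y'$ and $Y'^\kappa\ge Y$. Altogether,
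$$\int|D_{B'}|^{2\kappa}|F_B|^2\,W\,d\omega\ll Y'(\kappa\ln^3Y')^\kappa.$$

On $\Omega_j$ we have $|D_B|\le Y^{-\alpha_j}$, while $|D_{B'}|>Y'^{-\alpha_{j-1}}$ for at least one $B'$. Since $Y'^\kappa\le YY'$,
$$\int_{\Omega_j}|D_BF_B|^2\,W\,d\omega\ll\sum_{B'}Y^{-2(\alpha_j-\alpha_{j-1})}\,Y'^2\,(\kappa\ln^3Y')^\kappa .$$
Put $v=y_{j-1}$. Then $v\le\ln Y'\le v^2$, $v^4\le\ln Y\le v^8$ and $\kappa\le2(\ln Y)/v$. For large $U_0$, the logarithm of each summand is at most
$$-\frac{2\ln Y}{\sqrt v}+2v^2+\frac{28\ln Y\ln v}v\le-v^3.$$
Levels $j-1$ and $j$ each have at most $v^{16}$ bins. By Cauchy–Schwarz, $\int_{\Omega_j}|F|^2W\ll v^{48}e^{-v^3}$. The sum over $j$ is $\ll e^{-2y_0}=U^{-2}$.

*Step 3) The set $\Omega_*$.* Put $T_1=Q^{4+\eta}$. By (11), the integral of $|F|^2$ over any interval of length $T$ is $O(1)$. Since $W\le4T^2/\omega^2$, the range $|\omega|>T_1$ contributes $O(T/T_1)=O(Q^{-\eta})$.

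Let $\mathcal V\subset\Omega_*\cap[-T_1,T_1]$ have its points at least $1$ apart. At each point, $|D_B|>Y_B^{-\alpha_J}$ for some bin $B$ of level $J$. Put $\kappa=\lceil\ln T_1/\ln Y_B\rceil\ll\ln Q/(\ln\ln Q)^2$. By (F5),
$$\sum_{\omega\in\mathcal V}|D_B(\omega)|^{2\kappa}\ll(2Y_B)^\kappa\,(\ln Q)\,\frac{\kappa!}{|B|^\kappa}=Q^{o(1)}.$$
Both $Y_B$ and the number of bins of level $J$ are $Q^{o(1)}$. It follows that
$$|\mathcal V|\le T_1^{2\alpha_J+o(1)},\qquad|\mathcal V|\sqrt{T_1}\le T_1^{1-\varepsilon/5+o(1)}\le Q^{4-\eta}.\tag{12}$$

Now $F$ is a convex combination of its averages over the cells. The modulus of a cell average is at most $|D_B|\,|E_1E_2E_3E_4|$, where $B$ is a high bin of $S$ and $E_\nu$ is the mean of $p^{i\omega}$ over $\Pi_\nu(j_\nu)$. By (F4), $|D_B|\ll(\ln Q)^{-9}$ for $T_0<|\omega|\le T_1$.

The polynomial $E_1E_2E_3E_4$ has length $M\asymp Q^4/(Y_SY_{S'})\ge Q^{4-\eta}$. The sum of the squares of its coefficients is $\ll(\ln Q)^4/M$. By (F5) and (12),
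$$\sum_{\omega\in\mathcal V}|E_1E_2E_3E_4|^2\ll(\ln Q)^5.$$
Take $\mathcal V=(x+\mathbb Z)\cap\Omega_*\cap[-T_1,T_1]$ and integrate over $x\in[0,1)$. By convexity, the part of $\Omega_*$ with $T_0<|\omega|\le T_1$ contributes $O((\ln Q)^{-13})$. This is $O(U^{-2})$, since $U\le(\ln T)^2$. ∎

### E. Proof of Proposition 1

Choose $f$ uniformly from $\mathcal F$ and $q_1,\dots,q_4$ uniformly from $B_0$, all independently. Let $\mu$ be the law of $\ln\big(fq_1q_2/(q_3q_4)\big)$. Each atom has the form $\ln\big(x_1x_2/(x_3x_4)\big)$ with $x_\nu\le16UQ$, and has modulus at most $\ln64$.

The function
$$\Phi(\theta)=T\,\mu\big([\theta-\tfrac1{2T},\theta+\tfrac1{2T}]\big)$$
is a probability density supported in $[-5,5]$. The squared modulus of its Fourier transform is $|D_{B_0}|^8|F|^2W$. Let $\Phi_0$ be the real function obtained by keeping the frequencies $|\omega|\le T_0$. By Plancherel's theorem and Lemma 5,
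$$\int|\Phi-\Phi_0|^2\,d\theta\ll U^{-2+\varepsilon}.\tag{13}$$

For $|\omega|\le T_0$, (F4) gives $|E_\nu(\omega)|\ll(1+|\omega|)^{-1}$ in every cell. Hence $|F(\omega)|\ll(1+|\omega|)^{-4}$ in that range, and so $|\Phi_0'|\ll1$.

For large $U_0$, (13) gives $\int_{-5}^5\Phi_0\ge1/2$. Therefore $\Phi_0\ge1/40$ on some interval $I\subset[-6,6]$ of length $\gg1$. By (13) again, $\Phi$ vanishes on a subset of $I$ of measure $O(U^{-2+\varepsilon})$. At every other point of $I$, we have $Q_T(\theta)\le16UQ$.

Finally, $[-\ln\Gamma,\ln\Gamma]$ is covered by $O(\ln\Gamma)$ translates $I+\ln(u/u')$ with positive integers $u,u'\ll\Gamma$. Multiplying $x_1$ by $u$ and $x_3$ by $u'$ completes the proof. ∎

## V. An Application: The Rectangular Billiard

For irrational $\rho>0$, let $\operatorname{gap}_\rho(K)$ be the least difference among the $K$ smallest numbers $\rho m^2+n^2$ with $m,n\ge1$. For almost every $\rho$, it is known that $\operatorname{gap}_\rho(K)\ll K^{-1+\varepsilon}$ [8, Thm. 1.2], and that $K\operatorname{gap}_\rho(K)\ge(\ln K)^{2\delta}$ infinitely often [9, Thm. 6]. It is conjectured in [9, eq. (14)] that $K\operatorname{gap}_\rho(K)<(\ln K)^{2\delta+\varepsilon}$ for all large $K$.

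**Proposition 4.** *(a) For every compact interval $I\subset(0,\infty)$ and every $\gamma>0$ there is $\lambda$ such that, for all large $K$,*
$$\lambda^{-1}\le\frac{K\operatorname{gap}_\rho(K)}{(\ln K)^{2\delta}(\ln\ln K)^3}\le\lambda$$
*outside a subset of $I$ of measure at most $\gamma$.*

*(b) For almost every $\rho>0$,*
$$1\le\limsup_{K\to\infty}\frac{\ln\big(K\operatorname{gap}_\rho(K)\big)}{\ln\ln K}\le2+2\delta .$$

Since $2\delta<1$, the conjectured exponent is correct in measure but false almost everywhere.

**Proof:** Let constants depend on $I$. We use the reduction of [8, §3 and §7]. The first $K$ values have $m,n\ll\sqrt K$. Factoring differences of squares gives $\operatorname{gap}_\rho(K)\ge G_{C\sqrt K}(\rho)$. The lower bounds in (a) and (b) now follow from Lemma 2 and from (5), respectively.

Conversely, suppose that $Q_T(\ln\rho)\le c\sqrt K$ for a small constant $c$. Order the corresponding factors so that $x_1\ge x_2$ and $x_3\ge x_4$. The two values
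$$\rho(2x_3\pm x_4)^2+(2x_1\mp x_2)^2$$
are among the first $K$, and they differ by $8|\rho x_3x_4-x_1x_2|\ll K/T$.

Take $T=K^2/(\lambda\ell(K)^2)$. For (a), apply Proposition 1 with $U\asymp\lambda^{1/4}$ and $\lambda$ large. For (b), apply (4) with $\lambda=(\ln K)^{2+5\varepsilon}$ and let $\varepsilon\to0$. ∎

## VI. Conclusion

Under real Gaussian fading with full channel knowledge, we have determined the mean of the optimized compute-and-forward rate of [5] to within a constant. Its pre-log is $3/16$, and its next two terms come from the density of the multiplication table. A better relay-to-destination link changes none of these terms.

We have not determined the constant term. For fixed channels, we have located the depth of the deepest dips only within the range given in Proposition 3. Closing that range by this method would require a smaller exceptional set in Proposition 1.
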